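# The high entropy bias of actor-critic expires, and then anything can happen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ji, and Telgarsky proved that plain single-trajectory actor-critic stays in a KL ball around the maximum entropy optimal policy while its average suboptimality falls to $\epsilon$, using $\tilde O(\epsilon^{-16})$ samples. We determine how far this guarantee can be pushed. With actor step size $\theta$, critic step size $\eta$, and $N$ TD steps per iteration, the worst-case lifetime of the bias is of order $1/(\theta\kappa)$ iterations, where $\kappa=\eta+1/(\eta N)$. The correct sample exponent is $3$. On one fixed, rapidly mixing tabular MDP, the guarantee costs $\Omega(\epsilon^{-3})$ samples even if the parameters are tuned to that MDP. A matching upper bound holds for tabular MDPs, and up to one logarithm for linear MDPs. After the bias expires, the policy path can be arbitrary. Given any Lipschitz differential equation, time horizon, and accuracy, we construct a tabular MDP in which every policy is optimal and actor-critic follows that equation.

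## 1 Overview

An MDP can have many optimal policies, and a learning method must choose among them. Hu, Ji, and Telgarsky (2022), henceforth HJT, studied this choice for a softmax actor trained by a temporal-difference (TD) critic. They showed that its policies keep a bounded Kullback-Leibler (KL) divergence from the maximum entropy optimal policy, and they used this *implicit bias* in place of explicit exploration.

Their theorem fixes an iteration budget and sets every parameter from it. This leaves two questions. How many samples does the guarantee really need? And what does the method prefer if it is left running?

**Contribution.** We answer both questions for the unmodified algorithm. The TD critic has two biases: one of order $1/(\eta N)$ from its initialization, and one of order $\eta$ from correlations along the trajectory. Between two tied actions, these are the only systematic forces on the actor.

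1. **A lower bound.** On a fixed tabular MDP, the two biases push in the same direction. The policy leaves the KL ball within $O(1/(\theta\kappa))$ iterations, and the guarantee of HJT requires $\Omega(\epsilon^{-3})$ samples (Theorem 1.3).

2. **A matching upper bound.** The guarantee holds for $\Omega(1/(\theta\kappa))$ iterations, even with $\theta=1$. This lowers the exponent from $16$ to $3$ (Theorem 1.4).

3. **Arbitrary behavior afterwards.** On this time scale, the policy can follow any prescribed vector field inside the set of optimal policies (Theorem 1.5). It can select any policy on a given number of states, or repeatedly lose and regain its entropy.

### 1.1 Setting and main results

**Assumption 1.1.** The state space $\mathcal S\subset\mathbb R^d$ is finite, with $\|s\|\le1$. There are $k$ actions, encoded as standard basis vectors. Rewards lie in $[0,1]$, and the discount factor is $\gamma\in(0,1)$. Some optimal policy is irreducible.

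Write $H:=1/(1-\gamma)$. A pair $z=(s,a)$ has feature vector $x_z:=\mathrm{vec}(sa^\top)$. The *maximum entropy optimal policy* $\bar\pi$ is uniform over the optimal actions in each state. Under Assumption 1.1 it is irreducible.

**Assumption 1.2.** The mean reward $r(z)$ and, for each $s'$, the probability $\Pr[s'\mid z]$ are linear functions of $x_z$.

This is the linear MDP condition of Jin et al. (2020). HJT display a weaker condition, on the mean of $s'$; we use the standard one because it makes every $Q$ function linear. An MDP is *tabular* if its states are the standard basis vectors, in which case both conditions hold. All our examples are tabular. They are also *rapidly mixing*, by which we mean that some fixed state is occupied at time $16$ with probability at least $1/16$, for every policy and every starting state.

> **Algorithm 1: single-trajectory actor-critic (HJT).** Set $W_0=0$ and take any initial pair. For $i=0,1,\dots,t-1$:
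>
> - **Policy.** Let $\pi_i(s,a)\propto\exp(x_{sa}^\top W_i)$.
> - **Critic.** Starting from the current pair $z_0$, extend the trajectory under $\pi_i$ to obtain $z_0,r_0,z_1,\dots,z_N$. Set $u_0=0$ and
> $$u_{j+1}=u_j+\eta\,x_{z_j}\big(r_j+\gamma x_{z_{j+1}}^\top u_j-x_{z_j}^\top u_j\big).$$
> Let $\hat u=\frac1N\sum_{j<N}u_j$ and $\hat Q_i(z)=x_z^\top\hat u$.
> - **Actor.** Set $W_{i+1}=W_i+\theta\hat u$. The next iteration starts from $z_N$.

The algorithm uses $tN$ samples. Throughout, the parameters range over $\theta>0$, $0<\eta\le1$, and $N\ge10$, and we put
$$\kappa:=\eta+\frac1{\eta N}\ \ge\ \frac2{\sqrt N}.$$

Let $\mathfrak v^s$ be the normalized discounted visitation distribution of $\bar\pi$ started from $s$. Define
$$K_s(\pi):=\mathbb E_{s'\sim\mathfrak v^s}\mathrm{KL}\big(\bar\pi(s',\cdot),\pi(s',\cdot)\big),\qquad \tau_R:=\min\{i:\max_sK_s(\pi_i)>R\}.$$
Thus $\tau_R$ is the lifetime of the implicit bias at radius $R$. HJT prove that, for suitable parameters and with high probability,
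$$K_s(\pi_i)+\theta(1-\gamma)\sum_{j<i}\big(V_{\bar\pi}(s)-V_{\pi_j}(s)\big)\le R_0:=\ln k+H^2\qquad\text{for all }s\text{ and all }i\le t.\tag{1}$$
Call a run *$(R,\epsilon)$-successful* if
$$\tau_R>t\qquad\text{and}\qquad\frac1t\sum_{i<t}\big(V_{\bar\pi}(s)-V_{\pi_i}(s)\big)\le\epsilon\quad\text{for all }s.$$
The parameters of HJT give an $(R_0,\epsilon)$-successful run with $\tilde O(\epsilon^{-16})$ samples.

**Theorem 1.3 (Lower bound).** Let $\gamma\in(0,1)$ and $R>0$. There exist a rapidly mixing tabular MDP with two actions, satisfying Assumption 1.1, and a constant $C$, such that the following hold for all $\theta,\eta,N,t$.

1. If $\theta\le1\le\eta N$, then $\mathbb E\tau_R\le C/(\theta\kappa)$.
2. For $0<\epsilon<1/4$, the run is $(R,\epsilon)$-successful with probability at most $C\epsilon\sqrt N$, and with probability $0$ if $t<1/(4\epsilon)$.

In particular, success with probability $1/2$ requires $tN=\Omega(\epsilon^{-3})$.

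**Theorem 1.4 (Upper bound).** Under Assumptions 1.1 and 1.2, there is $c>0$, depending only on the MDP, with the following property. If $\theta\le1$ and $t\le c/(\theta\kappa)$, then (1) holds with probability at least
$$1-e^{-t}-3t\,e^{-c/(\eta^2N)}.$$
For tabular MDPs the last term can be omitted. Consequently, with $\theta=1$ and $t=\lceil HR_0/\epsilon\rceil$, the run is $(R_0,\epsilon)$-successful with probability $1-O(1/t)$ using

- $O(\epsilon^{-3})$ samples on a tabular MDP, with $N=\Theta(t^2)$ and $\eta=N^{-1/2}$;
- $O(\epsilon^{-3}\ln(1/\epsilon))$ samples on a linear MDP, with $N=\Theta(t^2\ln t)$ and $\eta=\Theta(1/\sqrt{N\ln N})$.

When there are two actions, we call them $+$ and $-$. A policy is then described by its vector of logits $\omega(s):=\ln\frac{\pi(s,+)}{\pi(s,-)}$, and $\omega_i$ denotes the logits of $\pi_i$.

**Theorem 1.5 (Anything can happen).** Let $\gamma\in(0,1)$ and $T,\delta>0$. Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let $w(\cdot)$ solve $\dot w=F(w)$ with $w(0)=0$. There exist a rapidly mixing tabular MDP with two actions, satisfying Assumption 1.1, in which every policy is optimal, and positive constants $c_1,c_2,\kappa_0,C$, such that the following holds.

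Suppose $\theta\le1$ and $\kappa\le\kappa_0$, and set
$$h:=\theta\Big(\frac{c_1}{\eta N}+c_2\eta\Big).$$
Then, with probability at least $1-C\theta\kappa$,
$$\big\|\omega_i-\big(w(ih),0,\dots,0\big)\big\|\le\delta\qquad\text{for all }i\le T/h.$$

**Remark 1.6 (Discussion of the theorems).**

1. **Lifetime.** For $\theta\le1\le\eta N$, the worst-case lifetime on tabular MDPs is $\Theta(1/(\theta\kappa))$. The best critic step size is of order $N^{-1/2}$, which gives $\Theta(\sqrt N/\theta)$ iterations. The parameters of HJT have $\kappa=\Theta(1/t)$, so their run stops after a fraction of order $\theta$ of the lifetime.

2. **Rate.** In the linear case, Theorem 1.4 uses the same orders of $N$ and $\eta$ as HJT and only raises $\theta$. As in their theorem, the constants depend on the MDP and can be very large.

3. **Scope of the lower bound.** The MDP does not depend on $\epsilon$, and the parameters may depend on the MDP. The bound concerns the joint guarantee of bounded KL divergence and small average suboptimality. It does not bound the cost of merely outputting one good policy.

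4. **Examples.** In Theorem 1.5 the algorithm starts exactly at $\bar\pi$, and with an exact critic it would never move. If $F$ is a rotation about a distant center, the policy leaves any given KL ball and returns to $\bar\pi$, up to error $\delta$, as many times as desired. If one coordinate serves as a clock, the others can trace any continuous curve from the origin.

5. **One MDP for all accurate critics.** The MDP in Theorem 1.5 depends on $\gamma,F,T,\delta$ but not on $\theta,\eta,N$. A more accurate critic makes the policy follow the same curve more slowly.

Section 2 states the critic and actor estimates, and Section 3 builds the two MDPs. Section 4 lists open problems. The appendices contain the complete proofs.

### 1.2 Further related work

**Rates without explicit exploration.** Li and Lan (2023) suggest that the TD analysis of Telgarsky (2022) might improve the rate of HJT to $\tilde O(\epsilon^{-6})$. They and Ju and Lan (2025) obtain $\tilde O(\epsilon^{-2})$ for policy mirror descent with different critics. Hamza and Chen (2026) reach the same exponent with a single-loop method. Theorem 1.3 shows that no analysis or tuning brings the guarantee for Algorithm 1 to that rate. We know of no earlier lower bound for this guarantee.

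**Implicit bias in policy optimization.** Müller and Cayci (2024) show that exact natural gradient flow converges to a generalized maximum entropy optimal policy. Li, Lan, and Zhao (2022) obtain a maximum entropy limit through vanishing explicit regularization. In the other direction, on-policy sampling can make policy gradient methods commit to one action (Chung et al., 2021; Mei et al., 2021). Slow drift along a set of minimizers is also familiar for SGD (Li, Wang, and Arora, 2022).

**Bias of TD.** Huo, Chen, and Xie (2023) prove that linear stochastic approximation with Markovian data has a stationary bias proportional to the step size. Our Lemma 2.2 is a finite-$N$ form of this expansion. It uses the classical averaging and Poisson equation methods (Polyak and Juditsky, 1992; Benveniste et al., 1990). Norm control for projection-free TD appears in HJT and Telgarsky (2022).

**Arbitrary dynamics.** Theorem 1.5 is in the spirit of Smale (1976) on competing species, and of Andrade, Frongillo, and Piliouras (2021) on replicator dynamics in games. Policies are also known to oscillate under approximation error (Bertsekas and Tsitsiklis, 1996). Our example has one agent, an exact representation, and an arbitrarily accurate critic.

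### 1.3 Notation

For a policy $\pi$ of full support, $P$ is its transition matrix on pairs, $\mu$ is the stationary distribution of $P$, and $D:=\mathrm{diag}(\mu)$. We write $\mu(s):=\sum_a\mu(s,a)$ and $\langle Q,\pi\rangle(s):=\sum_aQ(s,a)\pi(s,a)$. The performance difference lemma (Kakade and Langford, 2002) states that
$$V_{\pi'}(s)-V_\pi(s)=\mathbb E^{\pi'}_{s}\sum_{l\ge0}\gamma^l\langle Q_\pi,\pi'-\pi\rangle(s_l).\tag{2}$$

Let $\mathcal P_p$ be the set of full-support policies that give every optimal action probability at least $p$. We have $\mathfrak v^s(s)\ge1-\gamma$, and the KL divergence at $s$ is at least $\frac1k\ln\frac1{\pi(s,a)}-\ln k$ for each optimal $a$. Therefore
$$\max_sK_s(\pi)\le R\quad\Longrightarrow\quad\pi\in\mathcal P_{p(R)},\qquad p(R):=e^{-k(HR+\ln k)}.\tag{3}$$

In a tabular MDP we view $u_j$ as a table indexed by pairs. A TD step moves the entry $u_j(z_j)$ a fraction $\eta$ of the way to the *target* $r_j+\gamma u_j(z_{j+1})$. Hence
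$$0\le u_j(z)\le H\qquad\text{and}\qquad\sum_zu_j(z)\le H\eta j.\tag{4}$$

The constants $c,C>0$ may change from line to line. They never depend on $\theta,\eta,N,t$, or on the starting pair.

## 2 Sampling and mirror descent tools

The first two lemmas concern one call to the critic, with a fixed policy $\pi$, an arbitrary starting pair, and output $\hat Q$. Rarely played actions cannot be estimated well, so we weight the error by the policy:
$$\mathrm{err}:=\max_{s,a}\ \pi(s,a)\,\big|\hat Q(s,a)-Q_\pi(s,a)\big|.$$

**Lemma 2.1.** Suppose Assumptions 1.1 and 1.2 hold, and let $\pi\in\mathcal P_p$. There is an event $\mathcal E$ on which $\|\hat Q\|_\infty\le C$, such that
$$\Pr[\mathcal E^c]\le3e^{-c/(\eta^2N)}\qquad\text{and}\qquad\mathbb E\exp\big(\mathbf 1_{\mathcal E}\,\mathrm{err}/\kappa\big)\le C.$$
The constants depend only on the MDP and $p$. In a tabular MDP, $\mathcal E$ always holds.

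The root mean square bound of HJT is of order $(\eta N)^{-1/2}$. Weighting by $\pi$ instead of $\sqrt\pi$ removes this square root, with no lower bound on the probabilities of suboptimal actions.

The next lemma identifies the leading term of the error. Fix a state $\mathsf o$ and let $T_{\mathsf o}:=\min\{l\ge1:s_l=\mathsf o\}$. Define
$$\Gamma(z',z):=\mathbb E_{z'}\sum_{l<T_{\mathsf o}}\big(\mathbf 1[z_l=z]-\mu(z)\big),\qquad\delta_0:=r_0+\gamma Q_\pi(z_1)-Q_\pi(z_0),$$
and define two *pseudo-rewards*
$$b_1(z):=-\frac{Q_\pi(z)}{\mu(z)},\qquad b_2(z):=-\frac1{\mu(z)}\,\mathbb E_{z_0\sim\mu}\Big[(I-\gamma P)(z,z_0)\,\Gamma(z_1,z)\,\delta_0\Big].\tag{5}$$

**Lemma 2.2.** Suppose the MDP is tabular and satisfies Assumption 1.1, and that $\pi(s,a)\ge p$ for all $s,a$. Then, with constants depending only on the MDP and $p$, we have $\mathbb E\|\hat Q-Q_\pi\|^2=O(\kappa^2)$ and
$$\mathbb E\hat Q-Q_\pi=(I-\gamma P)^{-1}\Big(\frac{b_1}{\eta N}+\eta\,b_2\Big)+O(\kappa^2).$$

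So, to first order, the critic evaluates $\pi$ for a slightly perturbed reward. The perturbation depends on $\pi$, and Section 3 exploits this dependence.

Finally, the weighted error is all that the actor needs. The following lemma adapts the natural policy gradient analysis of Agarwal et al. (2021) and the refined bound of HJT, which requires uniform error control.

**Lemma 2.3.** Let $\theta\le1$. Suppose $\pi_j\in\mathcal P_p$ and $\|\hat Q_j\|_\infty\le C_1$ for all $j<i$. Then, with $C$ depending only on $k,\gamma,p,C_1$, every state $s$ satisfies
$$K_s(\pi_i)+\theta(1-\gamma)\sum_{j<i}\big(V_{\bar\pi}(s)-V_{\pi_j}(s)\big)\le\ln k+\theta H+C\theta\sum_{j<i}\mathrm{err}_j.$$

Theorem 1.4 follows from Lemmas 2.1 and 2.3, because the last term is $O(\theta t\kappa)$ and $H<H^2$.

## 3 Constructions

### 3.1 An MDP on which the two biases add

The MDP for Theorem 1.3 has an integer parameter $M$ and deterministic rewards. Where no action is shown, the two actions behave identically.

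| State or pair | Reward | Next state |
|---|---|---|
| $(\mathsf f,+)$ | $0$ | uniform on $\mathsf c_1,\dots,\mathsf c_M$ |
| $(\mathsf f,-)$ | $\gamma/2$ | uniform on $\mathsf g_0,\mathsf g_1$ |
| $\mathsf c_l$ | $1$ | uniform on $\mathsf w,\mathsf m$ |
| $\mathsf g_0$ | $0$ | $\mathsf m$ |
| $\mathsf g_1$ | $1$ | $\mathsf w$ |
| $\mathsf w$ | $0$ | $\mathsf m$ |
| $\mathsf m$ | $0$ | $\mathsf o$ |
| $(\mathsf o,+)$ | $1$ | $\mathsf f$ |
| $(\mathsf o,-)$ | $0$ | $\mathsf f$ |

Under every policy, both actions at the fork $\mathsf f$ have value $\gamma+\frac12\gamma^2(1+\gamma)V_\pi(\mathsf m)$. Thus $(\mathsf o,-)$ is the only suboptimal pair, and $\bar\pi$ is irreducible.

A return to $\mathsf f$ takes $4$ or $5$ steps, each with probability $1/2$ under either action. The fork is reached within $4$ steps from any state, and each of $12,\dots,16$ is a sum of at most four $4$s and $5$s. So the MDP is rapidly mixing.

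**Lemma 3.1.** For every $\gamma\in(0,1)$ and $p>0$ there exist $M$ and $c>0$ such that the following holds. For every full-support policy with $\pi(\mathsf f,\pm)\ge p$, every starting pair, every $\eta\in(0,1]$, and every $N\ge10$,
$$\mathbb E\big[\hat Q(\mathsf f,-)-\hat Q(\mathsf f,+)\big]\ge c\min\{\eta N,\kappa\}.$$

**Remark 3.2 (The two mechanisms).** The reward following $+$ is spread over $M$ copies. TD learns it slowly and so underestimates $+$. After $-$, the higher target comes with the longer return time. High estimates therefore remain in the table longer, and averaging overestimates $-$. Lemma 2.2 is informative only for small $\kappa$, so the proof uses an exact identity over returns to $\mathsf f$ instead.

### 3.2 An MDP that follows a given vector field

The parameters are an integer $M$ and vectors $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\in\mathbb R^n$ satisfying
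$$\sum_l\alpha_l=0,\qquad\|\alpha_l\|_\infty\le\frac1{16nH},\qquad\|\beta_l\|_\infty\le\frac1{4H}.\tag{6}$$
For $q\le n$, $l\le m$, and $\sigma=\pm1$, let $\varphi_{ql\sigma}$ and $\psi_{ql\sigma}$ solve
$$\varphi_{ql\sigma}+\psi_{ql\sigma}=4n\,\alpha_{l,q},\qquad\varphi_{ql\sigma}+\gamma\,\psi_{ql\sigma}=\sigma\beta_{l,q}.\tag{7}$$
By (6), both lie in $[-1/2,1/2]$, and both sum to zero over $(l,\sigma)$.

The MDP has a root $\mathsf o$, forks $\mathsf f_1,\dots,\mathsf f_n$ (listed first among the states), lanes, and leaves. The leaves form classes $(l,\sigma)$ of size $M_\sigma$, where $M_+=1$ and $M_-=M$. Moving to a class means moving to a uniformly random leaf in it. Actions $a=\pm1$ matter only at forks.

- The root moves to each fork with probability $\frac1{2n}$, and to each class with probability $\frac1{4m}$.
- Each pair $(\mathsf f_q,a)$ has its own *short lane* of one state and its own *long lane* of two consecutive states. It enters each lane with probability $1/2$.
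- The short lane exits to class $(l,\sigma)$ with probability $\frac{1+a\varphi_{ql\sigma}}{2m}$. The long lane does so with probability $\frac{1+a\psi_{ql\sigma}}{2m}$.
- Every leaf moves to the root.

Let $\sigma(s)$ be the sign of the class of a leaf $s$, and let $\sigma(s)=0$ at all other states. We use shaping rewards (Ng et al., 1999):
$$V(s):=\frac H2+\frac{\sigma(s)}4,\qquad r(s,a):=V(s)-\gamma\,\mathbb E[V(s')\mid s,a]\in\Big[\frac14,\frac34\Big].$$
Then $Q_\pi(s,a)=V(s)$ for every $\pi$. So all policies are optimal, and $\bar\pi=\pi_0$ is irreducible.

Under every policy, returns to the root take $2$, $4$, or $5$ steps, with probabilities $1/2$, $1/4$, and $1/4$. The root is reached within $4$ steps from any state, and each of $4,\dots,8$ is a sum of at most two return times. Hence the root is occupied at time $8$, and so also at time $16$, with probability at least $1/16$. The MDP is rapidly mixing.

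Given logits $\omega$ and $\iota\in\{1,2\}$, define
$$G_\iota(\omega)(s):=\big[(I-\gamma P)^{-1}b_\iota\big](s,+)-\big[(I-\gamma P)^{-1}b_\iota\big](s,-).$$
These vector fields on $\mathbb R^{\mathcal S}$ are smooth, since $\mu$, $\Gamma$, and $(I-\gamma P)^{-1}$ solve nonsingular linear systems with smooth coefficients. We write $(w,0)$ for the logits equal to $w$ on the forks and $0$ elsewhere.

**Lemma 3.3.** Both $G_1(w,0)$ and $G_2(w,0)$ vanish off the forks. Moreover, let $F:\mathbb R^n\to\mathbb R^n$ be continuous, let $\mathcal K\subset\mathbb R^n$ be compact, and let $\delta'>0$. Then the MDP parameters and constants $c_1,c_2>0$ can be chosen so that
$$\big\|G_\iota(w,0)/c_\iota-(F(w),0)\big\|\le\delta'\qquad\text{for all }w\in\mathcal K\text{ and }\iota\in\{1,2\}.$$

**Remark 3.4 (Why two lanes).** The critic's error at a leaf depends on the *undiscounted* frequency of visits to it. The effect of that error on a fork depends on the *discounted* frequency. Equation (7) sets the two separately. This produces the fields $\sum_l\beta_l/(1+\alpha_l^\top y)$, where $y_q=\tanh(w_q/2)$, and their positive multiples are dense among continuous fields on compact sets.

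Theorem 1.5 then follows by viewing the actor as a stochastic approximation scheme with step size $h$.

## 4 Discussion and open problems

The high entropy bias holds until the accumulated critic bias $\theta t\kappa$ reaches constant order. From then on, the choice among optimal policies is set by features of the MDP that have no effect on which policies are optimal.

**Other critics.** Warm starts and tail averaging address the bias of order $1/(\eta N)$. Extrapolation (Huo et al., 2023) addresses the bias of order $\eta$. How long does the implicit bias last when both remedies are used, and is the remaining drift still arbitrary?

**Value alone.** If the KL requirement is dropped and the MDP may depend on $\epsilon$, does the best iterate of Algorithm 1 still need about $\epsilon^{-3}$ samples?

**Remaining gaps.** We do not know whether the logarithm in the linear case of Theorem 1.4 is necessary. Theorem 1.5 covers any finite rescaled horizon, but does not describe the limit $i\to\infty$ with fixed parameters.

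## Appendix A. Sampling and mirror descent proofs

### A.1 An identity for averaged TD

Fix $\pi\in\mathcal P_p$. Since $\bar\pi$ is irreducible, any two states are joined by a path of at most $|\mathcal S|$ steps that uses only optimal actions. Under $\pi$, this path has probability at least $c$. So all expected hitting and return times of states are at most $C$, and $\mu(s)\ge c$ for every $s$.

For a vector-valued or matrix-valued function $g$ on pairs, put
$$\bar g:=\mathbb E_\mu g,\qquad g^\#(z):=\mathbb E_z\sum_{l<T_{\mathsf o}}\big(g(z_l)-\bar g\big).$$
Then $\|g^\#\|_\infty\le C\|g\|_\infty$. The expected numbers of visits during an excursion from $\mathsf o$ are proportional to $\mu$, so $\sum_a\pi(\mathsf o,a)g^\#(\mathsf o,a)=0$. Conditioning on the first step now gives $g-\bar g=g^\#-Pg^\#$. Hence, for any sequence $(v_j)$, any bilinear product, and any $J$,
$$\begin{aligned}\sum_{j<J}\big(g(z_j)-\bar g\big)v_j={}&g^\#(z_0)v_0-g^\#(z_J)v_J+\sum_{j<J}g^\#(z_{j+1})(v_{j+1}-v_j)\\&+\sum_{j<J}\big(g^\#(z_{j+1})-Pg^\#(z_j)\big)v_j.\end{aligned}\tag{8}$$
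Let $\mathcal H_j$ be generated by $z_0,r_0,\dots,r_{j-1},z_j$. The last sum is a martingale whenever $(v_j)$ is adapted to $(\mathcal H_j)$. Note that $(u_j)$ is adapted.

Let $X$ be the matrix with rows $x_z^\top$. By Assumption 1.2, the range of $X$ contains $r$ and every vector of the form $Pf$. So $Q_\pi=X\bar u$, where $\bar u:=X^+Q_\pi$ has norm bounded uniformly in $\pi$. Define
$$e_j:=u_j-\bar u,\qquad A_j:=x_{z_j}(x_{z_j}-\gamma x_{z_{j+1}})^\top,\qquad\xi_j:=x_{z_j}\big(r_j+\gamma Q_\pi(z_{j+1})-Q_\pi(z_j)\big).$$
Then $\mathbb E[\xi_j\mid\mathcal H_j]=0$, and
$$e_{j+1}-e_j=\eta(\xi_j-A_je_j).\tag{9}$$

Let $A(z):=\mathbb E[A_j\mid z_j=z]$, so that $\bar A=X^\top D(I-\gamma P)X$, and let $\hat e:=\hat u-\bar u$. Summing (9) and applying (8) with $g=A$ and $v_j=e_j$ gives
$$\bar A\hat e=\frac{e_0-e_N}{\eta N}-\frac\eta N\sum_{j<N}A^\#(z_{j+1})(\xi_j-A_je_j)+\frac{A^\#(z_N)e_N-A^\#(z_0)e_0}N+\frac1N\sum_{j<N}m_j.\tag{10}$$
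Here
$$m_j:=\xi_j-\big(A_j-A(z_j)\big)e_j-\big(A^\#(z_{j+1})-PA^\#(z_j)\big)e_j$$
is a martingale difference with $\|m_j\|\le C(1+\|e_j\|)$.

### A.2 Proof of Lemma 2.1

**Bounded iterates.** Choose a constant $B$ with $B^2\ge\sup_\pi\|\bar u\|^2+2$ and $B\ge H\sqrt{k|\mathcal S|}$. Let
$$\mathcal E:=\Big\{\max_{j\le N}\|e_j\|\le B\Big\}.$$
On $\mathcal E$ we have $\|\hat Q\|_\infty\le H+B$. In a tabular MDP, $\mathcal E$ always holds by (4).

In general, let $J$ be the smaller of $N$ and the first $j$ with $\|e_j\|>B$. For $j<J$, equation (9) gives $\|e_{j+1}-e_j\|\le C\eta$ and
$$\|e_{j+1}\|^2-\|e_j\|^2\le-2\eta\,e_j^\top A(z_j)e_j+2\eta\,e_j^\top\big(\xi_j-(A_j-A(z_j))e_j\big)+C\eta^2.$$
By stationarity and the Cauchy-Schwarz inequality, $e^\top\bar Ae\ge0$ for every vector $e$. Sum over $j<J$ and apply (8) with $g=A$, $v_j=e_je_j^\top$, and the trace inner product. This yields
$$\|e_J\|^2\le\|\bar u\|^2+C\eta+C\eta^2N+\eta Z_J,$$
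where $Z$ is a martingale started at $0$ whose increments up to time $J$ are bounded by $C$.

If $\eta^2N\le c'$ for a small constant $c'$, then $C\eta+C\eta^2N\le1$. In that case $\mathcal E^c$ forces $\eta Z_J>1$, which has probability at most $e^{-c/(\eta^2N)}$ by Azuma's inequality. If $\eta^2N>c'$, the claimed bound exceeds $1$ as soon as $c\le c'$.

**The residual.** On $\mathcal E$ we have $J=N$, so (10) gives
$$\|\bar A\hat e\|\le C\kappa+\frac1N\Big\|\sum_{j<J}m_j\Big\|.$$
By Azuma's inequality, each coordinate of $N^{-1/2}\sum_{j<J}m_j$ is sub-Gaussian with a constant parameter. Since $\kappa\ge2/\sqrt N$, the quantity $\mathbb E\exp(\lambda\mathbf 1_{\mathcal E}\|\bar A\hat e\|/\kappa)$ is bounded by a constant for each fixed $\lambda$. It remains to show that $\mathrm{err}\le C\|\bar A\hat e\|$.

**From the residual to the weighted error.** Stewart (1989) proved that if a matrix $Y$ has full column rank, then $\|(Y^\top DY)^{-1}Y^\top D\|$ is bounded uniformly over all positive diagonal matrices $D$. Let $Y$ consist of a maximal independent set of columns of $X$. Every $\zeta$ in the range of $X$ satisfies
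$$D\zeta=DY(Y^\top DY)^{-1}Y^\top D\zeta,\qquad\text{and therefore}\qquad\|D\zeta\|\le C\|X^\top D\zeta\|.$$

Take $\zeta:=(I-\gamma P)(\hat Q-Q_\pi)$. This vector lies in the range of $X$, and $X^\top D\zeta=\bar A\hat e$. Since $\mu(s)\ge c$, we obtain
$$\pi(s,a)\,|\zeta(s,a)|\le C\|\bar A\hat e\|\qquad\text{for all }s,a.$$
Summing over actions gives $\|P\zeta\|_\infty\le C\|\bar A\hat e\|$. The claim follows from $\hat Q-Q_\pi=\zeta+\gamma(I-\gamma P)^{-1}P\zeta$. ∎

### A.3 Proof of Lemma 2.2

Here $X=I$ and $\hat e=\hat Q-Q_\pi$, and $\bar A^{-1}=(I-\gamma P)^{-1}D^{-1}$ is bounded. Since $\|\hat e\|_\infty\le\mathrm{err}/p$, Lemma 2.1 gives the second moment bound. In particular, $\mathbb E\hat e=O(\kappa)$.

Now take expectations in (10), recalling that $e_j$ is bounded. The fourth term has mean zero, and the third is $O(1/N)=O(\kappa^2)$.

**The first term.** Let $\tilde e_j:=\mathbb E[(I-\eta A^\#(z_j))e_j]=\mathbb Ee_j+O(\eta)$. By (9) and the identity $A^\#-PA^\#=A-\bar A$,
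$$\tilde e_{j+1}-\tilde e_j=-\eta\,\mathbb E[A(z_j)e_j]+\eta\,\mathbb E[(A(z_j)-\bar A)e_j]+O(\eta^2)=-\eta\bar A\tilde e_j+O(\eta^2).$$
The matrix $I-\eta\bar A$ is nonnegative, with row sums $1-\eta(1-\gamma)\mu(z)\le1-c\eta$. Hence $\mathbb Ee_N=O(e^{-c\eta N}+\eta)=O(\kappa)$. Since $e_0=-Q_\pi$, the first term has mean $Db_1/(\eta N)+O(\kappa^2)$.

**The second term.** Put
$$g_1(z):=\mathbb E[A^\#(z_1)\xi_0\mid z_0=z],\qquad g_2(z):=\mathbb E[A^\#(z_1)A_0\mid z_0=z].$$
Applying (8) with $v_j=1$ and with $v_j=e_j$ gives
$$\frac1N\sum_{j<N}\mathbb Eg_1(z_j)=\bar g_1+O(1/N),\qquad\frac1N\sum_{j<N}\mathbb E[g_2(z_j)e_j]=\bar g_2\,\mathbb E\hat e+O(\eta+1/N)=O(\kappa).$$
So the second term has mean $-\eta\bar g_1+O(\kappa^2)$.

Finally, $A(z)=x_zx_z^\top(I-\gamma P)$ implies $A^\#(z')=\mathrm{diag}(\Gamma(z',\cdot))(I-\gamma P)$. Together with $\xi_0=x_{z_0}\delta_0$, this gives $-\bar g_1=Db_2$. Multiplying by $\bar A^{-1}$ completes the proof. ∎

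### A.4 Proof of Lemma 2.3

Abbreviate $Q_j=Q_{\pi_j}$ and $V_j=V_{\pi_j}$. At each state, the update $\pi_{j+1}\propto\pi_je^{\theta\hat Q_j}$ satisfies
$$\mathrm{KL}(\bar\pi,\pi_{j+1})-\mathrm{KL}(\bar\pi,\pi_j)=\theta\langle\hat Q_j,\pi_{j+1}-\bar\pi\rangle-\mathrm{KL}(\pi_{j+1},\pi_j),$$
and also $\langle\hat Q_j,\pi_{j+1}-\pi_j\rangle\ge0$. We have $\pi_{j+1}\le e^{2C_1}\pi_j$ and $\bar\pi\le\pi_j/p$. So replacing $\hat Q_j$ by $Q_j$ changes each of these inner products by at most $C\,\mathrm{err}_j$.

In particular, $\langle Q_j,\pi_{j+1}-\pi_j\rangle\ge-C\,\mathrm{err}_j$ at every state. Using this bound for the terms $l\ge1$ in (2) gives
$$\langle Q_j,\pi_{j+1}-\pi_j\rangle\le V_{j+1}-V_j+C\,\mathrm{err}_j.$$
Therefore, at every state,
$$\mathrm{KL}(\bar\pi,\pi_{j+1})-\mathrm{KL}(\bar\pi,\pi_j)+\theta\langle Q_j,\bar\pi-\pi_j\rangle\le\theta(V_{j+1}-V_j)+C\theta\,\mathrm{err}_j.$$
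Average over $\mathfrak v^s$. By (2), the inner product becomes $(1-\gamma)(V_{\bar\pi}(s)-V_j(s))$. Now sum over $j<i$, and use $K_s(\pi_0)\le\ln k$ and $V_i-V_0\le H$. ∎

## Appendix B. Construction proofs

### B.1 Proof of Lemma 3.1

In this proof, all constants depend only on $\gamma$ and $p$, and **not on $M$**. Write $\pi_\pm:=\pi(\mathsf f,\pm)$. For the analysis, continue the chain and the TD recursion beyond time $N$.

Let $1\le j_1<j_2<\cdots$ be the positive times at which the state is $\mathsf f$, so that $j_\ell\le5\ell$. *Cycle* $\ell$ consists of the times $j_\ell,\dots,j_{\ell+1}-1$, and has length $L_\ell\in\{4,5\}$. Let $\nu$ be the number of $\ell$ with $j_\ell<N$. Then $5(\nu+1)\ge N$, so $N/10\le\nu\le N$.

**An identity over cycles.** Let $U^\ell:=u_{j_\ell}$. Let $\mathcal G_\ell$ be the history up to the state at time $j_\ell$, excluding the action taken there. The event $\{\ell\le\nu\}$ is $\mathcal G_\ell$-measurable, and so are all entries of $U^\ell$ except those at $\mathsf o$.

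A cycle visits each state at most once. So an update at a state outside $\{\mathsf m,\mathsf o\}$ reads only entries that are not at $\mathsf o$ and have not yet changed in that cycle. Let $\rho(z)$ be the probability that a cycle contains $z$, and define $\rho(s)$ likewise. For a pair $z$ at a state outside $\{\mathsf m,\mathsf o\}$,
$$\mathbb E[U^{\ell+1}(z)-U^\ell(z)\mid\mathcal G_\ell]=\eta\rho(z)\big(r(z)+\gamma PU^\ell(z)-U^\ell(z)\big).$$
Define
$$S(z):=\mathbb E\sum_{\ell\le\nu}U^\ell(z),\qquad\Delta(z):=\mathbb E[U^{\nu+1}(z)-U^1(z)]\in[-H,H].$$
Summing over $\ell\le\nu$ gives
$$S(z)=r(z)\,\mathbb E\nu+\gamma PS(z)-\frac{\Delta(z)}{\eta\rho(z)}.\tag{11}$$

Put $S(s):=\sum_a\pi(s,a)S(s,a)$, and average (11) over actions. Since $\rho(\mathsf w)=1/2$, $\rho(\mathsf g_0)=\rho(\mathsf g_1)=\pi_-/2$, and $\rho(\mathsf c_l)=\pi_+/M$, we get
$$\begin{aligned}S(\mathsf w)&=\gamma S(\mathsf m)+O(1/\eta),\\ S(\mathsf g_0)&=\gamma S(\mathsf m)+O(1/\eta),\\ S(\mathsf g_1)&=\mathbb E\nu+\gamma S(\mathsf w)+O(1/\eta),\\ \frac1M\sum_lS(\mathsf c_l)&=\mathbb E\nu+\frac\gamma2\big(S(\mathsf m)+S(\mathsf w)\big)-\frac1{\eta\pi_+}\sum_{l,a}\Delta(\mathsf c_l,a).\end{aligned}$$

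Let $\Sigma:=\mathbb E\sum_{l,a}U^{\nu+1}(\mathsf c_l,a)\ge0$. By (4) and $j_1\le5$, we have $\sum_{l,a}\Delta(\mathsf c_l,a)\ge\Sigma-5H$. Substitute the four equations into (11) at $(\mathsf f,\pm)$. The terms in $\mathbb E\nu$, $S(\mathsf m)$, and $S(\mathsf w)$ cancel in the difference, leaving
$$S(\mathsf f,-)-S(\mathsf f,+)\ge\frac{\gamma\Sigma-C}\eta.\tag{12}$$
Since $S(\mathsf m)\le H\,\mathbb E\nu$, we also have
$$S(\mathsf g_1)-S(\mathsf g_0)=\mathbb E\nu-\gamma(1-\gamma)S(\mathsf m)+O(1/\eta)\ge\frac{(1-\gamma)N}{10}-\frac C\eta.\tag{13}$$

**The copies.** Every target at $\mathsf c_l$ is at least $1$. So after $v$ visits to $\mathsf c_l$, its two entries sum to at least $1-(1-\eta)^v$. Each of the first $\lceil N/10\rceil\le\nu$ cycles independently visits $\mathsf c_l$ with probability at least $p/M$. Hence
$$\Sigma\ge M\big(1-e^{-p\eta N/(10M)}\big)\ge\tfrac12\min\{M,\ p\eta N/10\}.\tag{14}$$

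**From cycles to time averages.** Let $z=(\mathsf f,a)$. For $j_\ell<j\le j_{\ell+1}$ we have $u_j(z)=U^{\ell+1}(z)$, so
$$N\hat Q(z)=\sum_{\ell\le\nu}L_\ell U^{\ell+1}(z)+O(1).$$
Since $\mathbb E[L_\ell\mid\mathcal G_\ell]=9/2$ and $|\Delta(z)|\le H$,
$$N\,\mathbb E\hat Q(z)=\tfrac92S(z)+\mathbb E\sum_{\ell\le\nu}\big(L_\ell-\tfrac92\big)\big(U^{\ell+1}(z)-U^\ell(z)\big)+O(1).$$

For $a=+$, the cycle length is decided by a fair coin after the update at $z$, so the middle term vanishes. For $a=-$, the length is $5$ exactly when the next state is $\mathsf g_1$, so the middle term equals
$$\frac{\eta\gamma\pi_-}4\big(S(\mathsf g_1)-S(\mathsf g_0)\big).$$
Combining this with (12), (13), and (14), there is $C_0=C_0(\gamma,p)$ such that
$$\mathbb E\big[\hat Q(\mathsf f,-)-\hat Q(\mathsf f,+)\big]\ge\frac{2\gamma\min\{M,\ p\eta N/10\}-C_0}{\eta N}+\frac{\gamma(1-\gamma)p}{40}\,\eta.\tag{15}$$

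Fix $\Lambda\ge1$ with $\gamma p\Lambda/5\ge C_0+1$, and require $M\ge\Lambda$.

**The case $\eta N\ge\Lambda$.** The first numerator in (15) is at least $1$, so the right side is at least $c\kappa$.

**The case $\eta N\le\Lambda$.** Every target at $(\mathsf f,-)$ is at least $\gamma/2$. If $j>N/2$, then at least $\lfloor(j-1)/5\rfloor\ge N/20$ cycles start before time $j$. Hence
$$\mathbb Eu_j(\mathsf f,-)\ge\frac\gamma2\big(1-e^{-p\eta N/20}\big).$$
This covers at least $N/3$ of the indices $j<N$. By concavity,
$$\mathbb E\hat Q(\mathsf f,-)\ge c_0\,\eta N,\qquad c_0:=\frac\gamma{6\Lambda}\big(1-e^{-p\Lambda/20}\big).$$

On the other hand, $u_j(\mathsf f,+)$ is at most $\eta$ times the sum of its earlier targets. A target for $(\mathsf f,+)$ at time $0$ equals $0$. By (4), its target in a cycle $\ell\le\nu$ has conditional mean at most
$$\frac1M\sum_{l,a}U^\ell(\mathsf c_l,a)\le\frac{H\eta N}M\le\frac{H\Lambda}M.$$
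So $\mathbb E\hat Q(\mathsf f,+)\le\eta N\cdot H\Lambda/M$. Taking $M\ge2H\Lambda/c_0$ as well makes the difference at least $c_0\eta N/2$. ∎

### B.2 Proof of Lemma 3.3

Fix logits $(w,0)$, and let $y_q:=\pi(\mathsf f_q,+)-\pi(\mathsf f_q,-)=\tanh(w_q/2)$. At any state other than a fork, exchanging the two actions preserves both the MDP and the policy. So $G_1$ and $G_2$ vanish there.

**Stationary masses.** The mean return time to the root is $13/4$, so $\mu(\mathsf o)=4/13$. By (7), an excursion from the root visits class $(l,\sigma)$ with probability
$$\frac1{4m}+\frac1{2n}\sum_q\frac{2+y_q(\varphi_{ql\sigma}+\psi_{ql\sigma})}{4m}=\frac{1+\alpha_l^\top y}{2m}.$$
A leaf $s$ in this class therefore has
$$\mu(s)=\mu(\mathsf o)\,\frac{1+\alpha_l^\top y}{2mM_\sigma}.\tag{16}$$

**The effect of a pseudo-reward on a fork.** Let $b$ be a pseudo-reward whose action average at each leaf of class $(l,\sigma)$ is $b(l,\sigma)$. The vector $(I-\gamma P)^{-1}b$ is the $Q$ function of $\pi$ for the reward $b$. Consider the difference between its values at $(\mathsf f_q,+)$ and $(\mathsf f_q,-)$.

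The time to reach the root has the same law under both actions, so everything from the root onward cancels. A leaf is reached at step $2$ through the short lane, and at step $3$ through the long lane. By (7), the leaves contribute
$$\sum_{l,\sigma}\frac{\gamma^2\varphi_{ql\sigma}+\gamma^3\psi_{ql\sigma}}{2m}\,b(l,\sigma)=\frac{\gamma^2}{2m}\sum_{l,\sigma}\sigma\beta_{l,q}\,b(l,\sigma).\tag{17}$$
The only other contributions come from the fork and its lanes. Define
$$\Phi(w):=\sum_l\frac{\beta_l}{1+\alpha_l^\top y}.$$

**The field $G_1$.** At a leaf $s$ of class $(l,\sigma)$, equations (5) and (16) give
$$b_1(l,\sigma)=-\frac{2V(s)}{\mu(s)}=-\frac{13mM_\sigma(2H+\sigma)}{4(1+\alpha_l^\top y)}.$$
By (17), on the forks,
$$G_1(w,0)=\frac{13\gamma^2}8\big(M(2H-1)-(2H+1)\big)\Phi(w)+E(w),\tag{18}$$
where $E$ collects the fork and lane terms. The values and stationary masses of forks and lanes do not involve $M$. So $E$ is a continuous function that does not depend on $M$.

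**The field $G_2$.** In this MDP,
$$\delta_0=\frac\gamma4\big(\sigma(s_1)-\mathbb E[\sigma(s_1)\mid z_0]\big).$$
This vanishes unless $z_0$ is at the root or at the end of a lane. It does not depend on the action at $s_1$, so in (5) we may average $\Gamma(z_1,z)$ over that action. When $s_1$ is a leaf and $z=(s,a)$, this average equals
$$\mathbf 1[s_1=s]\,\pi(s,a)-\mu(z).$$

Suppose $z_0$ is at the end of a lane. Then $s_1$ is always a leaf, and $(I-\gamma P)(z,z_0)\ne0$ only if $s$ is not a leaf. For such $z$ the average is the constant $-\mu(z)$. Since $\mathbb E[\delta_0\mid z_0]=0$, this case contributes nothing.

Suppose $z_0$ is at the root. Then $\delta_0=\gamma\sigma(s_1)/4$ has mean zero and vanishes when $s_1$ is a fork. Hence
$$\mathbb E[\Gamma(z_1,z)\,\delta_0\mid z_0]=\frac{\gamma\sigma(s)}4\Pr[s\mid\mathsf o]\,\pi(s,a).$$
So $b_2$ is supported on the leaves. For a leaf $s$ of class $(l,\sigma)$, we have $(I-\gamma P)(z,z_0)=-\gamma/2$ and $\Pr[s\mid\mathsf o]=1/(4mM_\sigma)$. By (16),
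$$b_2(s,a)=\frac{\gamma^2\sigma}8\cdot\frac{\mu(\mathsf o)\Pr[s\mid\mathsf o]}{\mu(s)}=\frac{\gamma^2\sigma}{16(1+\alpha_l^\top y)}.$$
By (17), on the forks,
$$G_2(w,0)=\frac{\gamma^4}{16m}\,\Phi(w).\tag{19}$$

**Choosing the parameters.** The map $w\mapsto y$ is a homeomorphism from $\mathcal K$ onto a compact set $\mathcal K'\subset(-1,1)^n$. We claim that the functions $y\mapsto1/(1+\alpha^\top y)$ with $\|\alpha\|_\infty\le1/(16nH)$ span a dense subspace of $C(\mathcal K')$. Indeed, suppose a finite signed measure annihilates all of them. Expanding in powers of $\alpha$ shows that all its moments vanish, so the measure is zero. The Hahn-Banach theorem gives the claim.

Thus some finite sum $\sum_l\beta_l'/(1+\alpha_l^\top y)$, with $\beta_l'\in\mathbb R^n$, is within $\delta'/2$ of $F$ on $\mathcal K$. For each term, append another with vector $-\alpha_l$ and coefficient $0$, so that $\sum_l\alpha_l=0$. Set $\beta_l:=\lambda\beta_l'$, with $\lambda>0$ small enough for (6). Then $\|\Phi/\lambda-F\|\le\delta'/2$ on $\mathcal K$.

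Let $c_1$ and $c_2$ be $\lambda$ times the coefficients of $\Phi$ in (18) and (19). Since $c_1\to\infty$ as $M\to\infty$, we can choose $M$ so that $c_1>0$ and $\|E\|/c_1\le\delta'/2$ on $\mathcal K$. ∎

## Appendix C. Proofs of the main theorems

In each proof, the critic lemmas are applied conditionally on the history up to the starting pair of the current iteration.

### C.1 Proof of Theorem 1.3

Take $p=p(R)$ from (3) with $k=2$. This number does not depend on $M$. Use the MDP of Section 3.1, with $M$ given by Lemma 3.1. Put $\vartheta:=\theta\min\{1,\eta N\}$. By (4), each logit changes by at most $H\vartheta$ per iteration.

**The lifetime.** For $i<\tau_R$, equation (3) gives $\pi_i(\mathsf f,\pm)\ge p$. So Lemma 3.1 applies, and $\omega_i(\mathsf f)$ decreases in conditional expectation by at least $c\theta\min\{\eta N,\kappa\}$. Also $\omega_i(\mathsf f)\ge-\ln(1/p)-H\vartheta$ for all $i\le\tau_R$. Optional stopping at $\min\{i,\tau_R\}$, followed by $i\to\infty$, gives
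$$\mathbb E\tau_R\le\frac{\ln(1/p)+H\vartheta}{c\,\theta\min\{\eta N,\kappa\}}.$$

If $\theta\le1\le\eta N$, then $\kappa\le2$, so the minimum is at least $\kappa/2$. This proves part 1. For all parameters, $\theta\min\{\eta N,\kappa\}\ge\vartheta/\sqrt N$, and so
$$\mathbb E\tau_R\le C(1+1/\vartheta)\sqrt N.\tag{20}$$

**The number of iterations.** Let $i_0:=\lfloor1/(H\vartheta)\rfloor+1$. For $i<i_0$ we have $|\omega_i(\mathsf o)|\le1$, and therefore
$$V_{\bar\pi}(\mathsf o)-V_{\pi_i}(\mathsf o)\ge\pi_i(\mathsf o,-)\ge1/4.$$
So the average suboptimality at $\mathsf o$ is always at least $\min\{t,i_0\}/(4t)$. For $\epsilon<1/4$, success is impossible unless
$$t\ge\frac{i_0}{4\epsilon}\ge\max\Big\{\frac1{4\epsilon},\ \frac{1+1/\vartheta}{8H\epsilon}\Big\}.$$
For such $t$, Markov's inequality and (20) give $\Pr[\tau_R>t]\le C\epsilon\sqrt N$. This proves part 2. ∎

### C.2 Proof of Theorem 1.4

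Let $p=p(R_0)$, and let $I$ be the first $i$ with $\pi_i\notin\mathcal P_p$. Lemma 2.1 applies in every iteration $j<I$. Call its event $\mathcal E_j$.

By a union bound, $\mathcal E_j$ holds for all $j<\min\{I,t\}$ except with probability $3te^{-c/(\eta^2N)}$. In a tabular MDP this exceptional probability is $0$. Iterating the exponential moment bound gives
$$\mathbb E\exp\Big(\frac1\kappa\sum_{j<\min\{I,t\}}\mathbf 1_{\mathcal E_j}\mathrm{err}_j\Big)\le C^t.$$
So the sum is at most $(1+\ln C)t\kappa$, except with probability $e^{-t}$.

Outside these two failure events, Lemma 2.3 bounds the left side of (1) by $\ln k+H+C\theta t\kappa$ for every $i\le\min\{I,t\}$. Since $H<H^2$, this is at most $R_0$ when $\theta t\kappa$ is below a small constant. By (3), $\pi_i\in\mathcal P_p$ for all these $i$, which forces $I>t$. This proves (1).

For the sample bounds, (1) with $\theta=1$ gives $\tau_{R_0}>t$ and average suboptimality at most $HR_0/t\le\epsilon$.

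- In the tabular case, $\eta=N^{-1/2}$ gives $\kappa=2/\sqrt N$, so $N=\Theta(t^2)$ suffices.
- In the linear case, take $\eta=a/\sqrt{N\ln N}$ for a constant $a>0$ with $a^2\le\min\{c,1\}$. Then $\kappa=O(\sqrt{\ln N/N})$, so $N=\Theta(t^2\ln t)$ suffices. The last failure term is at most $3t/N=O(1/t)$. ∎

### C.3 Proof of Theorem 1.5

Assume $\delta\le1$, and let $L$ be a Lipschitz constant of $F$. Let $\mathcal K$ be the closed unit neighborhood of $w([0,T])$ in $\mathbb R^n$. Take the MDP and the constants $c_1,c_2$ given by Lemma 3.3 with $\delta':=\delta e^{-LT}/(2T)$. Note that $h=\Theta(\theta\kappa)$.

**The limiting equation.** Define
$$G:=\frac\theta h\Big(\frac{G_1}{\eta N}+\eta\,G_2\Big).$$
This is a convex combination of $G_1/c_1$ and $G_2/c_2$. So on each compact set it is bounded and Lipschitz, uniformly in $\theta,\eta,N$. By Lemma 3.3, it is tangent to $\mathbb R^n\times\{0\}$, and it is within $\delta'$ of $(F,0)$ on $\mathcal K\times\{0\}$.

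Let $\bar\omega$ solve $\dot{\bar\omega}=G(\bar\omega)$ with $\bar\omega(0)=0$. Then $\bar\omega$ remains in $\mathbb R^n\times\{0\}$. By Gronwall's inequality, it exists on $[0,T]$ and stays within $\delta'Te^{LT}=\delta/2$ of $(w,0)$.

**Tracking.** Let $I$ be the first $i\le T/h$ with $\|\omega_i-\bar\omega(ih)\|>\delta/2$, and let $I=\infty$ if there is none. For $i<I$ with $i\le T/h$, the logits $\omega_i$ lie in a fixed compact set, so all action probabilities are bounded below. Since $Q_\pi(s,+)=Q_\pi(s,-)$ at every state, Lemma 2.2 gives
$$\omega_{i+1}=\omega_i+hG(\omega_i)+O(h\kappa)+\chi_i,$$
where $\chi_i$ is a martingale difference with conditional second moment $O(h^2)$.

Fix $\delta''>0$. By Doob's maximal inequality, with probability at least $1-CTh/(\delta'')^2$,
$$\Big\|\sum_{j<i}\chi_j\Big\|\le\delta''\qquad\text{for all }i\le\min\{I,T/h\}.$$
We also have $\bar\omega((i+1)h)=\bar\omega(ih)+hG(\bar\omega(ih))+O(h^2)$ whenever $(i+1)h\le T$. On the event above, the discrete Gronwall inequality therefore gives
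$$\|\omega_i-\bar\omega(ih)\|\le C(\delta''+\kappa+h)\qquad\text{for all }i\le\min\{I,T/h\},$$
where $C$ does not depend on $\delta''$.

Since $\theta\le1$, we have $h=O(\kappa)$. Choose $\delta''$ and $\kappa_0$ so that the right side is at most $\delta/2$. Then $I=\infty$ with probability at least $1-C\theta\kappa$, and the triangle inequality completes the proof. ∎
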